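# The Price of the Hanan Grid in Timing-Driven Routing Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Timing-driven routing trades wirelength against delay, measured as the longest source-to-sink path in the rectilinear plane. The recent method PatLabor computes this tradeoff on the Hanan grid, on the premise that the grid contains the whole Pareto frontier. We ask what the restriction costs. Under a delay budget, the worst-case wirelength ratio on degree-$n$ nets is exactly $2-3/(n-1)$ for every $n\ge4$. The grid is thus exact up to four pins and uses up to 62.5% extra wire at nine. Under a wirelength budget, the grid adds at most $3\Delta$ to the delay, where $\Delta$ is the largest gap between adjacent grid lines, and the constant cannot be lowered below 2. The grid also inflates lookup tables. For the worst pin pattern, a table of grid trees needs $2^{\Theta(n\log n)}$ entries, while $2^{\Theta(n)}$ gridless topologies give the true frontier. As a result, the true frontier can be computed in time $2^{O(n)}$ times a polynomial in the input length. This is optimal up to the constant in the exponent.**

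## I. Introduction

A routing tree should be short, and it should reach every sink quickly. Chen, Yao, and Yin [1] propose to compute the entire Pareto frontier of these two objectives. Their exact algorithm, Pareto-DW, and the lookup tables of their router, PatLabor, both search the Hanan grid. They assert without proof that Hanan's theorem for minimum wirelength [2] carries over to Pareto-optimal trees.

It does not. Put the source at $(0,0)$ and sinks at $(0,4),(2,0),(2,2),(2,4)$. The grid frontier consists of the (wirelength, delay) pairs $(10,6)$ and $(8,8)$. A vertical trunk on the line $x=1$, joined horizontally to all five pins, achieves $(9,6)$.

**Why measure the loss?** Table-based routers follow FLUTE [3] in relying on the grid, because it makes the search finite. To decide whether to keep the grid, one needs to know how much wire and delay it loses and whether exact tables exist without it. We study both questions for the path-length delay of [1], in the plane and without obstacles.

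### A. Our Contributions

- We prove that the worst-case wirelength ratio at equal delay is exactly $2-3/(n-1)$ for all $n\ge4$. The upper bound holds without increasing the delay of any individual sink. (Section III-A)
- We round any tree onto the grid with no extra wire and at most $3\Delta$ extra delay per sink. On evenly spaced grids the bound is $2\Delta$, which is tight. (Section III-B)
- We show that $2^{O(n)}$ topologies per pin pattern give the true frontier for all grid lengths and delay budgets. This yields a single-exponential exact algorithm. Both bounds are optimal up to the constant in the exponent. (Section IV)
- We show that some patterns need $2^{\Omega(n\log n)}$ stored grid trees, even to reproduce only the grid frontier. In the worst case, exact gridless tables are therefore asymptotically smaller than inexact grid tables. (Section V)

### B. Comparisons with Related Work

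**Non-Hanan routing.** It is known that timing constraints can push Steiner points off the grid. See Boese et al. [4] and Hou, Hu, and Sapatnekar [5] for Elmore delay. The closest work is by Maßberg [6], who fixes the topology and bounds each path length. He observes that the grid fails and proves that integral data admit half-integral optima. Our $2\Delta$ bound on evenly spaced grids is a relative of that theorem. We know of no earlier tight bound on the loss when the topology is free.

**Exact algorithms.** For a fixed topology the problem is a linear program [6], [7], so trying all topologies takes $2^{O(n\log n)}$ time. A Dreyfus–Wagner recursion [8] on the half-integer lattice is single-exponential in $n$, but only pseudo-polynomial in the coordinates. Pareto-DW returns only grid trees. Minimum Steiner trees and arborescences can be found in $2^{O(\sqrt n\log n)}$ time [9]. SALT [10] gives approximate tradeoffs, and Zhu [11] studies the problem without Steiner points.

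**Counting plane structures.** Single-exponential bounds are known for crossing-free straight-line graphs [12] and for rectangulations whose segments pass through the given points [13]. Our trees also contain segments that pass through no pin. We count them using linear-size binary space partitions [14], [15].

## II. Preliminaries

**Notations.** A net has $n$ pins, which may share coordinates or coincide. One pin is the source $r$. Distances $\|\cdot\|$ are rectilinear, and $R=\max_p\|p-r\|$. The Hanan grid consists of the horizontal and vertical lines through the pins. A *strip* is the open region between two adjacent parallel grid lines, which are its *walls*. The largest strip width is $\Delta$.

**Problem formulation.** A *tree* $T$ is a rooted tree whose vertices have positions in the plane. Its root is at $r$, and it has a designated vertex at each sink. We write $w(T)$ for its total edge length, $d_T(p)$ for the length of its path from $r$ to $p$, and $d(T)$ for the largest sink delay $d_T(p)$. A *grid tree* has all its vertices at grid points. For $D\ge R$, let

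$$W(D)=\min\{w(T):d(T)\le D\},$$

and let $W_H(D)$ be the same minimum over grid trees. These functions describe the *true frontier* and the *grid frontier*.

We use three standard operations. None increases the wirelength or any sink delay.

1. *Drawing.* Draw each edge as an L, leaving the parent horizontally, and take a shortest-path tree of the union. A grid tree becomes a subtree of the grid.
2. *Clamping.* Move each vertex to the nearest point of the bounding box of the pins.
3. *Binarizing.* Remove useless vertices and insert zero-length edges, so that the root has one child, the sinks are the leaves, and each of the $n-2$ Steiner vertices has two children.

A *topology* $\tau$ is a binarized tree without positions. Let $W_\tau(D)$ be the minimum wirelength over its placements with delay at most $D$. This is a linear program. It is feasible for $D\ge R$, because all Steiner vertices can be placed at $r$. Hence $W_\tau$ is convex, and $W=\min_\tau W_\tau$ is continuous and piecewise linear.

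**Definition 1 (Lookup tables):** A *pattern* specifies the source and the orders of the pins in $x$ and in $y$. As in [1], a table must serve every net obtained by giving nonnegative lengths to the gaps of the pattern. A *grid table* is a set of trees, with vertices given by pairs of line indices, that attains every point of the grid frontier of every such net. A *topology table* is a set $\mathcal T$ of topologies with $W=\min_{\tau\in\mathcal T}W_\tau$ for every such net.

## III. Analysis of the Grid Frontier

### A. Wirelength at equal delay

**Theorem 1:** *Let $n\ge4$. For every tree $T$ of a degree-$n$ net, there is a grid tree $T'$ with $d_{T'}(p)\le d_T(p)$ for every sink $p$ and*

$$w(T')\le\Big(2-\frac3{n-1}\Big)w(T).$$

*The supremum of $W_H(D)/W(D)$ over degree-$n$ nets and budgets $D$ equals this factor.*

We construct two grid trees, one suited to narrow strips and one to wide strips. Assume that $T$ is clamped and binarized.

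An *$x$-cluster* $C$ is a maximal connected set of vertices lying in one vertical strip. It contains only Steiner vertices. We use the following terms.

- The *width* $a_C$ is the width of the strip.
- The *near* wall is the wall on the side of the parent of the top vertex of $C$. The other wall is *far*.
- An *exit* is an edge from $C$ to a child outside $C$. It is near or far according to the side of that child, and $k_C$ is the number of far exits.
- $h_C$ is the horizontal length, inside the strip, of the edges incident to $C$.

We define $y$-clusters symmetrically.

To *retract* $C$ is to move its vertices onto the near wall. This replaces $h_C$ by $k_Ca_C$ and affects no other cluster. No sink delay increases: a path through $C$ now travels $0$ or $a_C$ across the strip, according to its exit, and it travelled at least that much before.

**Lemma 1:** *Without increasing the wirelength or any sink delay, we may assume that every cluster $C$ has $k_C\ge3$ and $h_C\ge2a_C$, and that no vertex starts two far exits of $C$.*

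*Proof:* If a vertex starts two far exits, move it onto the far wall. Its parent edge grows by at most the amount by which each child edge shrinks.

Suppose this move applies nowhere in $C$. Then every vertex of $C$ has a near exit at or below it, since a lowest vertex of $C$ starts two exits. If $k_C\ge1$, then $h_C\ge a_C$. If $k_C\ge2$, take far exits at distinct vertices $u,v$, where $v$ is not an ancestor of $u$. One path enters $C$ and leaves by the far exit of $u$. Another runs from the far exit of $v$, through $v$, down to a near exit. The two paths are edge-disjoint and both cross the strip, so $h_C\ge2a_C$. Consequently, if $k_C\le2$, we can retract $C$ at no cost.

Each move reduces the number of off-grid coordinates, so the process ends. $\square$

If no cluster remains, $T$ is a grid tree. Otherwise, let $a$ be the largest width of a cluster and let $w=w(T)$.

**Lemma 2:** *Some grid tree has no larger sink delays and wirelength at most $w+(n-4)a$.*

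*Proof:* Retract all clusters. Call a nonempty intersection $G$ of an $x$-cluster $K$ with a $y$-cluster $L$ a *group*. It is connected, and all its vertices now lie at one corner of a grid cell, so we may contract it.

The far exits starting in $G$ have three types: far for $K$ only, far for $L$ only, and far for both. Edges of the same type can share their initial crossing of the cell without lengthening any path. After this sharing, the far exits from $G$ cross each of the two strips at most twice.

Let $k'_C$ count the far exits of $C$, with at most two counted from any one group. Then $k'_C\ge2$, and the new wirelength is at most

$$w+\sum_C(k'_Ca_C-h_C)\le w+a\sum_C(k'_C-2).$$

Let there be $c$ clusters and $g$ groups. A Steiner vertex in no group contributes at most 1 to $\sum k'_C$. A group $G$ contributes at most $2\min\{2,|G|\}\le|G|+2$. Thus $\sum k'_C\le n-2+2g$.

We claim that $g\le c-1$. The top vertex of a group is the top vertex of at least one of its two clusters. Charge the group to one such cluster. No cluster is charged twice. Now take a cluster whose top vertex $v$ has minimum depth. If $v$ is in no group, this cluster is uncharged. Otherwise $v$ is the top of two clusters, and only one of them is charged.

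Therefore $\sum_C(k'_C-2)\le n-2+2(c-1)-2c=n-4$. $\square$

**Lemma 3:** *Some grid tree has no larger sink delays and wirelength at most $2w-3a$.*

*Proof:* By symmetry, assume that an $x$-cluster has width $a$. Draw each edge as an L, leaving the parent horizontally, and regard $T$ as a continuous tree. Crossings in the drawing are not identified.

An *$x$-piece* is a connected component of the part of $T$ in a vertical strip. Its *entry* is the point of its closure nearest the root, and the wall containing the entry is its near wall. An $x$-piece either contains one cluster or is a single horizontal segment crossing the strip. Define $y$-pieces likewise, and extend the notation $a_C,h_C$ to pieces. Summing over pieces of both kinds gives $w=\sum h_C$. We always have $h_C\ge a_C$, and $h_C\ge2a_C$ if $C$ contains a cluster.

Define *$x$-doubling* as follows. Replace the closure of each $x$-piece by two copies, projected onto the two walls. Join the two copies of the entry by a horizontal *rung*. Anything attached to the piece at a wall stays attached to the copy on that wall.

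No sink delay increases. A path through the piece keeps its vertical travel, and it uses the rung only if it leaves through the far wall. Moreover, the far copy of any point has delay exactly $a_C$ more than its near copy.

Apply $x$-doubling to $T$ to obtain $T_1$. Then apply $y$-doubling to $T_1$ to obtain a grid tree $T_2$.

The horizontal wire of $T_2$ consists of at most two copies of each rung of $T_1$. The vertical wire consists of one rung for each $y$-piece of $T_1$. To count these pieces, map $T_1$ back to $T$ by sending copies to their originals and rungs to entries. This map preserves $y$-coordinates and sends root paths onto root paths. Hence every $y$-piece of $T_1$ lies over a $y$-piece $L$ of $T$ and contains a copy of a short initial vertical segment of $L$. That segment has at most two copies. It follows that

$$w(T_2)\le2\sum_Ca_C=2w-2\sum_C(h_C-a_C).\tag{1}$$

Let $K$ be an $x$-piece containing a cluster of width $a$. It contributes at least $2a$ to the amount subtracted in (1). If its entry lies on a horizontal grid line, its rung is not doubled. This saves a further $a$, as required.

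Otherwise, the entry of $K$ lies in a $y$-piece $L$ of some width $b$. Since $L$ contains the initial horizontal segment of $K$, it contains a cluster, and it contributes at least $2b$ to the amount subtracted in (1). The rung of $K$ has two copies in $T_2$, on the near and far walls of $L$. Let $u$ and $u'$ be their respective ends away from the root. The delay of $u'$ exceeds that of $u$ by exactly $b$. Replace the far copy by the vertical edge $uu'$. This preserves the sink delays and changes the length by $b-a$. The total saving is at least $2a+2b+(a-b)\ge3a$. $\square$

*Proof of Theorem 1:* Average the bounds of Lemmas 2 and 3 with weights $3/(n-1)$ and $(n-4)/(n-1)$. The terms in $a$ cancel, so one of the two trees has wirelength at most $\frac{2n-5}{n-1}w$.

For tightness, let $H=n-3$. Take $r=(0,0)$, a sink $t=(0,H)$, and sinks $(1,j)$ for $j=0,\dots,H$. For $1/2\le\theta<1$, join every pin horizontally to a trunk on $x=\theta$. This tree has delay $H+2\theta$ and wirelength $2n-5-(n-4)\theta$.

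Now consider a subtree of the grid with delay less than $H+2$. Its path to $t$ cannot touch $x=1$, so it contains the $H$ unit edges on $x=0$. Each of the other $H+1$ sinks has its own parent edge of length 1. The wirelength is thus at least $2n-5$. Let $\theta\to1$. $\square$

The example does not depend on aligned pins. If the pins move by at most $\varepsilon$, then snapping a binarized grid tree back to the old lines changes both objectives by $O(n\varepsilon)$.

### B. Delay at equal wirelength

The wire lost in Theorem 1 can be recovered by allowing a little more delay.

**Theorem 2:** *From any tree $T$, one can compute in polynomial time a grid tree $T'$ with $w(T')\le w(T)$ and $d_{T'}(p)\le d_T(p)+3\Delta$ for every sink $p$. If all strips have width $\Delta$, then $3\Delta$ can be replaced by $2\Delta$. No constant below 2 is valid, even on such grids.*

Rounding the strips independently would let errors accumulate along a path. We instead maintain all rounding outcomes together and give each move to the outcomes with the least delay so far. This is the least-loaded rule of list scheduling [16].

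**Lemma 4:** *For every clamped tree $T$, there is a random grid tree $\tilde T$ with $\mathbb E\,w(\tilde T)=w(T)$ and $\mathbb E\,d_{\tilde T}(p)=d_T(p)$ for every sink $p$. For each $p$, any two outcomes of $d_{\tilde T}(p)$ differ by at most $M=3\Delta$, or by at most $M=2\Delta$ if all strips have width $\Delta$. The outcomes can be listed in polynomial time.*

*Proof:* Subdivide the edges so that each is horizontal or vertical and lies in one closed cell. The outcomes are the points $\omega\in[0,1)$.

Working down from the root, we give each vertex $v$ a grid position $Z_v(\omega)$ and let $\delta_v(\omega)$ be its resulting delay. A coordinate of $v$ on a grid line is kept. A coordinate inside a strip goes to one of the two walls, with its mean preserved. For all $\omega,\omega'$ we maintain

$$|\delta_v(\omega)-\delta_v(\omega')|+\|Z_v(\omega)-Z_v(\omega')\|\le M.\tag{2}$$

This holds at the root. By symmetry, consider an edge $uv$ of length $\ell$ going right in a strip of width $a$. The outcomes with $Z_u$ on the left wall have measure at least $\ell/a$. Among them, select a set of measure $\ell/a$ with the smallest values of $\delta_u$. For the selected outcomes, $Z_v$ is $Z_u$ moved to the right wall. For all others, $Z_v=Z_u$. The mean position is correct, and the expected edge length is $\ell$.

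If both or neither of $\omega,\omega'$ move, the left side of (2) is unchanged. Suppose that only $\omega$ moves. If $\omega'$ is on the right wall, the second term falls by $a$ and the first rises by at most $a$.

If $\omega'$ stays on the left wall, then $g=\delta_u(\omega')-\delta_u(\omega)\ge0$ by our selection. Let $\beta\le\Delta$ be the vertical distance between the two positions. The new left side is

$$|g-a|+a+\beta=\max\{g+\beta,\ 2a+\beta-g\}.$$

The first entry is at most $M$ by induction, and the second is at most $3\Delta$. On an evenly spaced grid, the parity of grid walks gives $g\equiv\beta\pmod{2\Delta}$. Then $g\ge\beta$, and the second entry is at most $2\Delta$.

Each step needs to split at most one class of identical outcomes. The number of classes is therefore at most one more than the number of edges. $\square$

*Proof of Theorem 2:* Clamp $T$, apply Lemma 4, and take an outcome of minimum wirelength. Each of its sink delays exceeds the mean by at most $M$.

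For the lower bound, take $r=(0,0)$ and sinks $(1,0),(1,1),(1,2),(0,3)$, so that $\Delta=1$. Join $(0,0)$, $(0,2)$, and the three sinks on $x=1$ horizontally to a trunk on $x=\theta$, and join $(0,2)$ to $(0,3)$. This gives $(w,d)=(6-\theta,3+2\theta)$. As in Theorem 1, every grid tree with delay below 5 has wirelength at least 6. Let $\theta\to0^+$. $\square$

*Remark 1:* In the sense of Definition 2 of [1], the grid frontier $(1+3\Delta/R)$-approximates the true frontier. For independent uniform pins in a square, this factor is $1+O(\log n/n)$ with high probability.

## IV. An Exact Algorithm for the True Frontier

### A. Single-exponential topology tables

There are $2^{\Theta(n\log n)}$ topologies, but few of them are needed for any one pattern.

**Theorem 3:** *Every pattern has a topology table of size $2^{O(n)}$, which can be generated in $2^{O(n)}$ time. For rational coordinates, the function $W$ and trees attaining it can be computed in time $2^{O(n)}$ times a polynomial in the input length.*

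We use the following theorem on binary space partitions [14], [15]. *Given $N$ axis-parallel rectangles with disjoint interiors, an enclosing box can be split recursively by horizontal and vertical cuts into $O(N)$ cells, such that the interior of each cell meets the interior of at most one rectangle.*

*Proof:* Fix a net and a budget $D$, and draw the edges of an optimal binarized tree as Ls. Their union $U$ has no cycle and no leaf other than a pin, since otherwise it would contain a shorter feasible tree. So $U$ is an optimal plane rectilinear tree. Take its pins, bends, and branch points as its vertices. There are $O(n)$ of them, because every bend is an endpoint of a drawn segment. We encode the topology of $U$ in $O(n)$ bits.

*Partition.* Put a small square around each vertex and a thin rectangle along each edge between its two squares. Choose them with disjoint interiors and with $U$ in the interior of their union. Apply the partition theorem, using a box with $U$ in its interior.

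If a closed cell contains a point $z\in U$, then its interior meets the interior of a rectangle containing $z$. So each closed cell meets $U$ only within one rectangle, and hence only within the open star of one vertex. This last property survives a small perturbation of the cuts. We may therefore assume that no cut lies at a coordinate of a vertex.

A box that meets two edges of a star contains its center. Thus each cell contains either nothing, one wire joining opposite sides, or one vertex whose edges run straight to the sides.

*Encoding.* Record the shape of the recursion tree and the direction of each cut. For each cell, record which sides are reached by wire and, in unary, how many pins it contains. This takes $O(n)$ bits.

*Decoding.* Represent each nonempty cell by a node with a port on each recorded side. Working up the recursion, maintain the ordered list of ports on each side of each box. At a cut, match the two facing lists in order and concatenate the lists on the two sides that the cut divides. This recovers $U$ as an abstract tree, up to subdivision.

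Working down the recursion, recover the pin labels. If the left part of a vertical cut contains $j$ pins, these are the first $j$ pins of the current box in the $x$-order of the pattern. Horizontal cuts are treated in the same way. Finally, binarize by a fixed rule. The resulting topology $\tau$ satisfies $W_\tau(D)=W(D)$.

Decoding uses only the code and the pattern. We obtain the table by decoding all strings of the required length and discarding those that do not give a tree on the pins.

*Algorithm.* The linear program for $W_\tau(D)$ has two coordinates per Steiner vertex and a length variable $\ell_{uv}$ per edge. Its constraints are $\ell_{uv}\ge\pm(x_u-x_v)\pm(y_u-y_v)$ and one path bound per sink. It has $O(n)$ variables and constraints, and its feasible region contains no line.

Enumerate its $2^{O(n)}$ bases. Each gives a solution that is affine in $D$ and feasible on an interval of budgets. The lower envelope of the resulting cost segments, over all topologies in the table, is $W$. It can be computed in time polynomial in their number and bit length. $\square$

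The list of codes is the same for all patterns. Generating the tables therefore requires no comparison of symbolic trees, for which [1] uses an SMT solver.

### B. A matching lower bound

We adapt the diagonal chain of S-shaped gadgets from Theorem 1 of [1]. The new point is to show that off-grid trees cannot fill the gaps between its solutions.

**Theorem 4:** *Let $m=\lfloor(n-1)/10\rfloor$. There is a degree-$n$ net for which $W$ has at least $2^m$ linear pieces. Every topology table for its pattern has at least $2^m$ entries.*

*Proof:* The gadget consists of the 11 lattice points on the path

$$\Gamma:\ (0,0)\to(2,0)\to(2,2)\to(0,2)\to(0,4)\to(2,4).$$

Its source is $(0,0)$, and we let $t=(2,4)$. The path $\Gamma$ has $(w,d)=(10,10)$. Replacing the edge from $(2,2)$ to $(1,2)$ by the segment from $(0,0)$ to $(0,2)$ gives $(11,6)$.

The pins induce exactly $\Gamma$ in the grid. So a grid tree either has $w=d_T(t)=10$, or has $w\ge11$ and $d_T(t)\ge6$. By clamping and Lemma 4, every tree satisfies

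$$w(T)+d_T(t)/4\ge25/2.\tag{3}$$

If equality holds, then it holds for every rounding outcome, so each outcome has delay 6 or 10 at $t$. Outcomes differ by at most 3, so they all agree. Equality in (3) thus forces $d_T(t)\in\{6,10\}$.

Chain $m$ copies, scaled by $s_1,\dots,s_m>0$, with each source placed at the previous copy's $t$. Let $S=\sum s_i$, and pad the net with duplicate pins.

Given a tree $T$, project it onto the bounding box of each copy. The first source and the last pin map to that copy's source and its pin $t$, so we obtain a tree for each copy. The boxes overlap in neither coordinate, except at endpoints. Hence the projected lengths of any edge sum to at most its length. Summing (3) gives

$$w(T)+d(T)/4\ge25S/2,$$

with equality only if $d(T)=6S+4s$ for a subset sum $s$ of the $s_i$. Conversely, using $\Gamma$ in the chosen copies and the second tree in the others attains $(11S-s,\,6S+4s)$.

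Take $s_i=2^i$. Then $W$ lies on or above a line and touches it at exactly $2^m$ isolated points. No linear piece of $W$ contains two of them. No convex function $W_\tau\ge W$ passes through two of them either, since it would force $W$ to follow the line in between. $\square$

*Remark 2:* The proof shows that $W(6S+4s)\le11S-s$ if and only if $s$ is a subset sum. A $2^{o(n)}$ algorithm for a single delay budget would therefore solve Subset Sum on $m$ numbers in $2^{o(m)}$ time, up to polynomial factors. This contrasts with the subexponential algorithms of [9].

## V. Lookup Tables on the Hanan Grid

A topology leaves the position of each trunk open, while a grid tree must specify it. We show that this difference makes grid tables superexponential.

**Theorem 5:** *Every degree-$n$ pattern has a grid table of size $2^{O(n\log n)}$. For $n\ge14$ and $m=\lfloor(n-3)/11\rfloor$, some pattern needs at least $m^m$ entries.*

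*Proof:* For the upper bound, store every topology with every grid placement of its Steiner vertices.

*Construction.* For each function $\sigma:\{1,\dots,m\}\to\{1,\dots,m\}$, set

$$D=10^{m+2},\quad \theta_i=\frac{\sigma(i)}{m+1},\quad y_i=D-10^{i+1}-4,\quad L_i=10^{i+1}-2\theta_i.$$

The *core* pins are the source $(0,0)$, the sinks $(D,0)$ and $(0,D)$, and $m$ gadgets. Gadget $i$ consists of the sink $t_i=(L_i,y_i+4)$ and the nine points

$$(1,0),(2,0),(3,0),(3,1),(3,2),(2,2),(2,3),(2,4),(3,4),$$

shifted up by $y_i$. Call the last of these points $q_i$.

Add the $m$ pins $(2+j/(m+1),0)$ for $j=1,\dots,m$, and pad with duplicates. All these nets have a common pattern. Let $e_i=d_T(t_i)-\|t_i\|$ be the detour to $t_i$. Since $\|t_i\|=D-2\theta_i$, the budget $D$ requires $e_i\le2\theta_i$.

*A bound for all trees.* We claim that $d(T)\le D$ implies

$$w(T)+\frac12\sum_ie_i\ge2D+\sum_i(L_i+7).\tag{4}$$

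Clamp $T$ and apply Lemma 4 on the Hanan grid of the core pins. The delays of $(D,0)$ and $(0,D)$ have mean $D$ and cannot be smaller, so they equal $D$ in every outcome. It therefore suffices to prove (4) for a subtree of the core grid that contains both axis segments.

Let each grid point of this subtree pay for the edge to its parent. The axes pay $2D$. For each $i$, define

$$A_i=\{1,2,3\}\times\{y_i,\dots,y_i+4\},\qquad B_i=\{z:\ x_z>3,\ \|z-t_i\|<L_i-2\}.$$

These sets avoid the axes. They are pairwise disjoint, because $\|t_i-t_j\|\ge L_i+L_j$ for $i\ne j$.

Follow the path from $t_i$ toward the root until it first leaves $B_i$. The only grid point outside $B_i$ at distance less than $L_i-2$ from $t_i$ is $q_i$. So $B_i$ pays at least $L_i-2$, unless the path passes through $q_i$. In that case it pays at least $L_i-3$.

Every edge of the core grid has length at least 1, so the nine pins of $A_i$ pay at least 9. If $A_i$ pays less than 10, then it contains no other tree vertex, and each pin has its parent at distance 1. The path to $q_i$ must then visit the nine pins in the listed order. It includes a step to the left, so any path through $q_i$ to $t_i$ has $e_i\ge2$.

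In every case, the payments of $A_i$ and $B_i$ plus $e_i/2$ total at least $L_i+7$. This proves (4).

*The optimal trees.* By (4), every tree within the budget has

$$w\ge2D+\sum_i(L_i+7-\theta_i),$$

with equality only if $e_i=2\theta_i$ for all $i$.

A grid tree attains this bound. Take both axis segments, and add the following for each gadget:

- the segment from $(0,y_i)$ to $(3,y_i)$;
- a trunk on the grid line $x=2+\theta_i$ from height $y_i$ to $y_i+2$;
- horizontal connections from the trunk to $(3,y_i+1)$, $(3,y_i+2)$, and $(2,y_i+2)$;
- the path $(2,y_i+2)\to(2,y_i+4)\to t_i$.

Each gadget uses $L_i+7-\theta_i$ wire, and the delay is $D=R$. So this is a point of the grid frontier, and every table entry attaining it has $e_i=2\theta_i$ for all $i$.

*Counting.* For a fixed entry, $e_i$ is a sum over strips. Each term is the strip width times the number of crossings by the path to $t_i$ beyond the necessary zero or one. These numbers depend only on the entry.

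Changing $\sigma$ changes only the widths of the strips adjacent to the lines $x=L_j$. These strips are wider than 2, so they contribute nothing when $e_i<2$. An entry that is optimal for two functions $\sigma,\sigma'$ therefore has the same detours in both nets, which gives $\sigma=\sigma'$. The table needs $m^m$ entries. $\square$

## VI. Conclusion

The Hanan grid contains the wirelength–delay frontier of every net with at most four pins. For larger nets it can lose a factor of $2-3/(n-1)$ in wirelength, and never more, but an extra delay of $3\Delta$ always recovers the loss. Storing topologies instead of grid trees restores exactness and reduces the worst-case table size from $2^{\Theta(n\log n)}$ to $2^{\Theta(n)}$.

Two questions remain open. On unevenly spaced grids, we have shown only that the best constant in Theorem 2 lies between 2 and 3. Also, our table bounds are asymptotic, and we have not measured how gridless tables compare with those of [1] for $n\le9$.
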